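# An elementary proof of the reformulation for a two-stage robust facility location problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Two-stage Robustness, Exact Penalty, Location Problem*

## 1 Introduction

### 1.1 Problem statement

In a Facility Location Problem (FLP), a company chooses where to open facilities and how to supply its clients from them. Lefebvre, Malaguti and Monaci [4] study a variant in which demands are revealed after the facilities are opened, and a client pays only if served in full. Their main theorem moves the uncertainty from the constraints to the objective function. This paper gives a short proof of that theorem, based on comparing total demand with total capacity.

Let $V_1$ be the set of sites and $V_2$ the set of clients. Site $i$ has opening cost $f_i$ and capacity $q_i$. Client $j$ has nominal demand $\bar d_j$, deviation $\tilde d_j\le\bar d_j$ and unit profit $p_j$. Every site $i$ can ship to every client $j$, at unit cost $t_{ij}$. Unless stated otherwise, the data are arbitrary non-negative real numbers.

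### 1.2 Two-stage robust modeling

The here-and-now decision $x\in X=\{0,1\}^{V_1}$ selects the open sites. For a budget $\Gamma\in\mathbb N$, the uncertainty set $\Xi$ consists of the pairs $l,h\in\{0,1\}^{V_2}$ with $\sum_j(l_j+h_j)\le\Gamma$ and $l_j+h_j\le1$ for all $j$. In scenario $(l,h)$, the demand of client $j$ is

$$d_j=\bar d_j-\tilde d_jl_j+\tilde d_jh_j. \tag{1}$$

The wait-and-see decision selects the served clients $y\in\{0,1\}^{V_2}$ and the shipments $S=(s_{ij})\ge0$. Its feasible space $Y(x,l,h)$ is given by

$$\sum_i s_{ij}\ge d_jy_j\qquad\forall j\in V_2, \tag{2}$$

$$\sum_j s_{ij}\le q_ix_i\qquad\forall i\in V_1. \tag{3}$$

The wait-and-see problem and the robust FLP are, respectively,

$$Q(x,l,h)=\min_{(y,S)\in Y(x,l,h)}F(y,S),\qquad F(y,S)=\sum_{i,j}t_{ij}s_{ij}-\sum_jp_jd_jy_j, \tag{4}$$

$$\min_{x\in X}\Big\{\sum_if_ix_i+\max_{(l,h)\in\Xi}Q(x,l,h)\Big\}. \tag{5}$$

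The reformulation of [4] replaces the products $l_jy_j$ and $h_jy_j$ in (2) by continuous variables. Let $Z_X(x)$ be the set of all $w=(y,S,z^l,z^h)$, with $y$ binary and $S\ge0$, that satisfy (3) and

$$0\le z^l_j\le y_j,\qquad 0\le z^h_j\le y_j,\qquad \sum_is_{ij}\ge\bar d_jy_j-\tilde d_jz^l_j+\tilde d_jz^h_j\qquad\forall j\in V_2. \tag{6}$$

This set does not depend on the scenario. On it, the quantities $a_j=(1-l_j)z^l_j$ and $b_j=h_j(y_j-z^h_j)$ are non-negative. For multipliers $\lambda=(\lambda^l,\lambda^h)\ge0$, define

$$g(\lambda;x,l,h)=\min_{w\in Z_X(x)}\Pi_\lambda(w),\qquad \Pi_\lambda(w)=F(y,S)+\sum_j\big(\lambda^l_ja_j+\lambda^h_jb_j\big). \tag{7}$$

The minima in (4) and (7) are taken over non-empty compact sets. The main result of [4], its Theorem 1, states that

$$Q(x,l,h)=\max_{\lambda\ge0}\,g(\lambda;x,l,h)\qquad\forall x\in X,\ (l,h)\in\Xi. \tag{8}$$

The proof in [4] combines a convex hull identity, a Dantzig–Wolfe reformulation and linear programming duality. Reformulations for general models are given in [5] and [8], the latter stating strong duality with a supremum over the multiplier. The closest work is [6], where a finite multiplier is obtained by fixing the integer variables, separating feasible from infeasible choices, and bounding the vertices of a dual polyhedron in each case. Another short route is the classical exact penalty argument over the vertices of a polytope, see [3]. It relies on the vertex theorem of linear programming and expresses the multiplier through those vertices.

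Our proof of (8) uses no convex hull, duality, vertex or limit argument, and invokes no external result. It also yields one explicit multiplier that is optimal for all $x$ and all scenarios. Two of its ideas are standard: paying for a repair out of the penalty [2, Proposition 2.4.3], and treating small and large violations separately [1, Lemma 9]. Our contribution is to observe that, in this FLP, a small violation can always be repaired from unused capacity. The argument is specific to the model of [4] and does not reprove the general results of [5, 6, 8].

The next sub-section shows that the multiplier values proposed in [4, Theorem 2] are not valid. Section 2 proves (8) and gives valid values, whose tightness is examined in Section 3.

### 1.3 A small example

Take one site and one client, with $f=1$, $q=9$, $t=0$, $p=1$, $\bar d=8$, $\tilde d=2$ and $\Gamma=1$. A demand of 10 cannot be served, so opening the site has worst-case cost 1. The optimal decision is to leave it closed, at cost 0.

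Theorem 2 of [4] proposes $\lambda^l=p(\bar d-\tilde d)=6$ and $\lambda^h=p(\bar d+\tilde d)=10$. If the site is closed, (6) forces $y=0$, and $g=0$. If it is open, serving the low and nominal demands without penalty gives $g\le-6$ and $g\le-8$ in those scenarios. For the high demand, the point $(y,s,z^l,z^h)=(1,9,0,\tfrac12)$ gives $g\le-10+5=-5$.

With these multipliers, opening appears to cost at most $1-5=-4$, and the wrong decision is taken. Requiring $z^l$ and $z^h$ to be binary does not help, since the point $(1,8,1,1)$ has value $-4$ for the high demand. The example concerns only the values printed in [4]. It does not affect (8), and we make no claim about the values used in [5].

## 2 Theoretical results

When $x$ and $(l,h)$ are fixed, we write $Y$, $Q$ and $g(\lambda)$ for short. We start with two direct consequences of the definitions.

**Remark 1.** *We have $g(\lambda)\le Q\le0$ for all $\lambda\ge0$. Moreover, every $w\in Z_X(x)$ satisfies*

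$$\sum_is_{ij}\ge d_jy_j-u_j\quad\forall j\in V_2,\qquad\text{where } u_j=\tilde d_j(a_j+b_j)\ge0. \tag{9}$$

*Proof.* Serving nobody is feasible, so $Q\le0$. Any $(y,S)\in Y$ extends to a point of $Z_X(x)$ with $a=b=0$ by setting $z^l_j=l_jy_j$ and $z^h_j=h_jy_j$, so $g(\lambda)\le Q$. For (9), substitute $z^l_j\le l_jy_j+a_j$ and $z^h_j\ge h_jy_j-b_j$ into (6). □

There are finitely many binary vectors $x,y,l,h$. We can therefore fix $\delta>0$ such that, for all of them,

$$\sum_jd_jy_j-\sum_iq_ix_i\notin(0,\delta). \tag{10}$$

If $q$, $\bar d$ and $\tilde d$ are integer, $\delta=1$ will do. Set

$$R=\sum_jp_j(\bar d_j+\tilde d_j),\qquad M=\max\Big\{\max_{i,j}t_{ij},\ R/\delta\Big\}.$$

**Theorem 1.** *Identity (8) holds. For all $x\in X$ and $(l,h)\in\Xi$, the maximum is attained at every $\lambda$ such that $\lambda^l_j,\lambda^h_j\ge M\tilde d_j$ for all $j\in V_2$.*

*Proof.* Take such a $\lambda$ and any $w\in Z_X(x)$, and let $\sigma=\sum_ju_j$. Then $\Pi_\lambda(w)\ge F(y,S)+M\sigma$. By Remark 1, it suffices to show that $F(y,S)+M\sigma\ge Q$.

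- If $\sigma\ge\delta$, the penalty cancels all revenue: $F(y,S)+M\sigma\ge-R+M\delta\ge0\ge Q$.

- If $\sigma<\delta$, summing (9) and (3) gives $\sum_jd_jy_j-\sum_iq_ix_i\le\sigma<\delta$. By (10), the total capacity therefore covers $\sum_jd_jy_j$. Cancel whatever each client $j$ receives beyond $d_jy_j$, which does not increase $F$. The unused capacity now covers the total amount still missing, and this amount is at most $\sigma$ by (9). Since every site can supply every client, ship it from the unused capacity, at cost at most $M$ per unit. The result is a point $(y,S')\in Y$, so $Q\le F(y,S')\le F(y,S)+M\sigma$. □

This completes the proof of the main theorem. The next remark shows that (8) does not depend on the conventions of Section 1.

**Remark 2.** (a) The list of constraints dropped in [4, Theorem 1] names one constraint twice and leaves out $z^l_j\le l_j$, although equation (14) of [4] shows that the latter is dropped. Our proof also applies if it is kept, since the extension in Remark 1 satisfies it.

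(b) Identity (8) remains true for $t$, $p$ and $\bar d$ of arbitrary sign. Replace $d_j$ by $\max\{d_j,0\}$ in (2) and (9), which is harmless since $S\ge0$, and choose $\delta$ in (10) accordingly. With $T=\max_{i,j}|t_{ij}|$, take $R=\sum_j|p_j|(|\bar d_j|+\tilde d_j)+T\sum_iq_i$ and $M=\max\{2T,R/\delta\}$. The first case is unchanged. In the second, skip the cancellation and draw the missing amount from unused capacity or from excess deliveries, at cost at most $2T$ per unit.

We now recover Corollary 1 of [4] and the reformulation with fixed penalties.

**Corollary 1.** *Any vector that is componentwise at least a maximizer of (8) is also a maximizer. For $\lambda$ as in Theorem 1, problem (5) has the same optimal value and the same optimal here-and-now decisions as*

$$\min_{x\in X}\Big\{\sum_if_ix_i+\max_{(l,h)\in\Xi}\ \min_{w\in Z_X(x)}\Pi_\lambda(w)\Big\}. \tag{11}$$

*If $\lambda^l_j,\lambda^h_j>M\tilde d_j$ for all $j$, then the part $(y,S)$ of every minimizer of (7) is optimal for (4).*

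*Proof.* The function $g$ is non-decreasing in $\lambda$ because $a,b\ge0$, which gives the first claim. The second follows from $g(\lambda)=Q$ for all $x$ and $(l,h)$. For the third, a minimizer $w$ satisfies $Q=\Pi_\lambda(w)\ge F(y,S)+M\sigma\ge Q$. Equality forces $a=b=0$. Hence $F(y,S)=Q$, and $(y,S)\in Y$ by (9). □

For integer data, there are valid multipliers that depend only on the data of each client, as intended in [4, Theorem 2]. This complement is not needed for Theorem 1. As in [6, Section 4], we use total unimodularity, in the following form: a feasible transportation problem with non-negative costs and integer capacities and demands has an integer optimal solution [7, Chapter 19].

**Theorem 2.** *Assume that $q$, $\bar d$ and $\tilde d$ are integer, and that $\lambda^l_j,\lambda^h_j\ge p_j\tilde d_j(\bar d_j+\tilde d_j)$ for all $j\in V_2$. Then $g(\lambda;x,l,h)=Q(x,l,h)$ for all $x\in X$ and $(l,h)\in\Xi$. In particular, (11) is an exact reformulation of (5).*

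*Proof.* Let $w\in Z_X(x)$. By the choice of $\lambda$,

$$\Pi_\lambda(w)\ge F(y,S)+\sum_jp_jd_ju_j.$$

Keep $y$ fixed and minimize the right-hand side over all $(S,u)\ge0$ satisfying (3) and $\sum_is_{ij}+u_j\ge d_jy_j$ for all $j$. This is a transportation problem in which $u$ is shipped from an extra site of unlimited capacity. The pair coming from $w$ is feasible by (9).

Let $(S',u')$ be an integer optimal solution. Set $y'_j=y_j$ if $u'_j=0$, and $y'_j=0$ if $u'_j\ge1$. Then $(y',S')\in Y$ and

$$Q\le F(y',S')\le F(y,S')+\sum_jp_jd_ju'_j\le\Pi_\lambda(w).$$

Thus $g(\lambda)\ge Q$, and Remark 1 gives equality. □

## 3 Tightness results

**Instance generation.** Consider one open site and one client, with $t=0$, $p>0$ and $q=\bar d+\tilde d-\varepsilon$, where $0<\varepsilon\le\tilde d\le\bar d$. In scenario $(l,h)=(0,1)$ the client cannot be served, so $Q=0$. However, $Z_X(x)$ contains the points $(1,q,\varepsilon/\tilde d,1)$ and $(1,q,0,1-\varepsilon/\tilde d)$. Their values are, respectively,

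$$-p(\bar d+\tilde d)+\lambda^l\varepsilon/\tilde d\qquad\text{and}\qquad-p(\bar d+\tilde d)+\lambda^h\varepsilon/\tilde d.$$

**Results analysis.** On these instances, $g(\lambda)=Q$ requires

$$\lambda^l,\lambda^h\ge p\,\tilde d(\bar d+\tilde d)/\varepsilon.$$

Taking $\varepsilon=1$ shows that neither bound of Theorem 2 can be lowered as a function of $(p_j,\bar d_j,\tilde d_j)$. Letting $\varepsilon$ tend to 0 shows that, for real capacities, no function of these three numbers is valid on all instances. Some dependence on the capacities, such as that of $\delta$ in Theorem 1, is therefore necessary.

## 4 Conclusion

The reformulation theorem of [4] follows from one alternative: either the undelivered amount is large and its penalty cancels the revenue, or it is small and fits in the unused capacity. This argument holds for real data and gives an explicit optimal multiplier. The values proposed in [4, Theorem 2] can lead to a wrong opening decision. For integer capacities, nominal demands and deviations, both can be replaced by $p_j\tilde d_j(\bar d_j+\tilde d_j)$.
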